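# Tight Bounds for Online Scheduling of Two Task Batches on Multi-Resource Servers with Launching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Shen allocate batches of tasks to multi-resource servers with launching costs. They give a gain ratio of $1/(1+\kappa)$, where $\kappa$ bounds the cost-to-gain ratio of a task. We determine how much any scheduler can achieve for two batches that overlap in time, given an unlimited supply of servers of equal speed. Packing each batch optimally by itself launches at most twice the optimal number of servers. For identical servers with $d$ resources and integer capacities and demands, we prove that the best asymptotic ratio, in the worst case over capacities, is $2-\Theta(e^{-d})$. Thus preparing for the second batch always beats the factor 2, but possibly only by an exponentially small margin. The margin vanishes already at $d=3$ if demands may be arbitrary reals, or in the worst case over data centers with two server types. In the integer model with identical servers and known $\kappa$, the best worst-case asymptotic gain ratio is exactly $(2\kappa+5)/(3\kappa+5)$ for every $d\ge2$. Our algorithms are deterministic, and our lower bounds hold for randomized schedulers with unlimited computation.

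**Index Terms**—task scheduling, batched vector bin packing, launching cost, competitive ratio, lower bound

## 1 Introduction

A cloud data center pays for every server it launches, and its tasks arrive in batches. Packing the current batch tightly saves servers now, but the leftover CPU and memory may not suit the next batch. Packing it loosely wastes servers if no further batch comes.

Yang and Shen [1] study this setting with the goal of maximizing gain, which is task value minus execution and launching costs. A learned policy orders each batch, and a greedy rule places the tasks. Their worst-case guarantee is $1/(1+\kappa)$, and they attribute part of their experimental advantage to the policy's anticipation of later batches.

We ask how much anticipation can be worth in the first case where it matters, that of two batches. A scheduler that ignores the future can pack each batch optimally on fresh servers, losing at most a factor 2 in launching cost. With one resource it loses only $3/2$ asymptotically [4]. With several resources, as in [1], it is not evident that any scheduler beats 2.

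Our contributions are listed below. All concern two overlapping batches and servers of equal speed.

- For identical servers, we give an algorithm that launches at most $(2-\frac12e^{-d})\,\mathrm{OPT}+2K$ servers. Here $K$ is the number of distinct demand vectors in the first batch, which is bounded when capacities are fixed and demands are integers.
- For every $d$, we give integer capacities on which no scheduler has asymptotic ratio below $2-2e^{8-d}$. This determines the distance from 2 up to a constant factor.
- With three resources, we show that no ratio below 2 is possible for arbitrary real demands, or uniformly over data centers with two server types.
- For identical servers, integer data, known $\kappa$ and $d\ge2$, we show that the optimal worst-case asymptotic gain ratio is $(2\kappa+5)/(3\kappa+5)$.

Section 2 reviews earlier work. Section 3 defines the problem and treats the cases with ratio 2. Sections 4 to 6 present and analyze the algorithm. Section 7 constructs the matching instances, and Section 8 concludes.

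## 2 Related Work

The closest results concern either few batches with one resource, or many arrivals with several resources.

In the first group, Gutin, Jensen and Yeo [2] introduced batched bin packing and proved a lower bound of about $1.3871$ for two batches. Dósa [3] gave an upper bound of $19/12$. Epstein [4] analyzed separate packing of the batches exactly, obtaining $3/2$ for two. Balogh et al. [5] gave a lower bound for three batches. From this line we take the adversary that either stops or completes the bins of a hidden packing. Keeping bins at a range of fill levels also appears in the dynamic algorithm of Feldkord et al. [6]. All of these results are one-dimensional.

In the second group, First Fit has asymptotic ratio at most $d+0.7$ for online vector packing [7]. Nearly linear lower bounds are known in the absolute [8] and asymptotic [9], [10] senses. They use many rounds of arrivals, and we know of no earlier tight bound for two batches with several resources. We borrow the use of tiny, geometrically separated demands to block an almost full-size item [9], [11]. We also use configuration programs [12] and shifted grids [13].

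## 3 System Model and Problem Formulation

### 3.1 System Model

The data center has unlimited copies of a server with capacity vector $a\in\mathbb R_{>0}^d$ and launching cost $c>0$. Only Theorem 3 uses a second server type. A task has a nonzero demand vector $0\le r\le a$ and a net value $p$, which is its value minus its execution cost. Vector inequalities are coordinatewise.

A batch $A$ arrives, followed by a possibly empty batch $B$. We assume the following.

- Batch $A$ is seen in full and must be allocated before $B$ is revealed. Tasks are never rejected or moved.
- All tasks overlap in time, so the demands on a server must sum to at most $a$. This is constraint (6) of [1].
- Servers have equal speed, so $p$ does not depend on the allocation.

### 3.2 Problem Formulation

Let ALG and OPT be the numbers of servers launched by the scheduler and by an optimal offline schedule. The corresponding gains are
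$$G=\sum p-c\,\mathrm{ALG},\qquad G^*=\sum p-c\,\mathrm{OPT}.$$
The cost-to-gain condition of [1] is $0<c/(p-c)\le\kappa$ for every task, that is,
$$p\ge c\,(1+1/\kappa).\tag{1}$$

In the *integer model*, $a$ and all demands are integer vectors. Let $R(a)$ be the infimum of the numbers $R$ for which some scheduler guarantees $\mathbb E\,\mathrm{ALG}\le R\cdot\mathrm{OPT}+C$. Let $\Gamma(a,\kappa)$ be the supremum of the numbers $\Gamma$ for which some scheduler guarantees $\mathbb E\,G\ge\Gamma G^*-Cc$ under (1). The scheduler and the constant $C$ may depend on $a$ and $\kappa$. Inputs are fixed independently of the scheduler's random choices. Define
$$R_d=\sup_{a\in\mathbb N^d}R(a),\qquad \Gamma_d(\kappa)=\inf_{a\in\mathbb N^d}\Gamma(a,\kappa).$$

The number $K$ of distinct demands in $A$ is at most $\prod_j(a_j+1)$ in this model. Every lower bound extends to more resources by adding unused ones.

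### 3.3 Problem Hardness

Our hard instances begin with a hidden random packing of $A$ in which some servers are *marked*. The *key* of a marked server is a task whose demand equals that server's unused capacity. The second batch is either empty or consists of all the keys. In both cases OPT is at most the size of the hidden packing.

**Lemma 1.** *Suppose $A$ has $mn$ tasks and no server can hold more than $m$ of them. Suppose there are always at least $n'$ keys, no two of which fit on one server. Suppose also that every fixed server holding $\theta m$ tasks of $A$ has room for some key with probability at most*
$$1-\theta+\delta.\tag{2}$$
*Then every scheduler has $\mathbb E\,\mathrm{ALG}\ge(n+n')/(1+\delta)$ on one of these inputs.*

*Proof:* Let the scheduler use $X$ servers for $A$, of which $U$ have room for no key. The values $\theta$ of the $X$ servers sum to $n$, so (2) gives $\mathbb EU\ge n-\delta\,\mathbb EX$. If the keys arrive, then $\mathrm{ALG}\ge n'+U$. If nothing arrives, then $\mathrm{ALG}\ge X$. Hence
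$$\mathbb E\,\mathrm{ALG}(A,\text{keys})+\delta\,\mathbb E\,\mathrm{ALG}(A,\emptyset)\ge n+n'.\qquad\square$$

This argument averages over a fixed input distribution, so it applies even to a scheduler that has learned that distribution exactly. We first use it to show that the restrictions in our upper bound are necessary.

**Theorem 2.** *Consider identical servers with $d\ge3$, unit capacities and real demands. For $R<2$, no scheduler guarantees $\mathbb E\,\mathrm{ALG}\le R\cdot\mathrm{OPT}+o(\mathrm{OPT})$ or $\mathbb E\,\mathrm{ALG}\le R\cdot\mathrm{OPT}+o(K)$.*

*Proof:* Let $N=mn$ and $b=m+1$. Task $t\in\{1,\dots,N\}$ has demand $(1,b^t,b^{N+1-t})$. The capacity is $(m,3b^{N+1},3b^{N+1})$, which can be rescaled to $(1,1,1)$.

Choose a uniform residue modulo $m$, and cut between $t$ and $t+1$ whenever $t$ has that residue. Put each of the resulting $n$ or $n+1$ blocks on a marked server. Every key takes more than half of resource 2.

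A block $[x,y]$ has load below $b^{y+1}$ in resource 2 and below $b^{N+2-x}$ in resource 3. A server with room for its key therefore holds only tasks of $[x,y]$. Any $\theta m\ge1$ tasks span at least $\theta m-1$ consecutive gaps, so they lie in one block with probability at most $1-\theta+1/m$.

Lemma 1 gives $\mathbb E\,\mathrm{ALG}\ge2n/(1+1/m)$, while $n\le\mathrm{OPT}\le n+1$ and $K=mn$. Fix a large $m$ and let $n\to\infty$. □

**Theorem 3.** *Consider two server types with capacities $(m,3m,5m)$ and $(m,5m,3m)$ and equal launching costs. Every scheduler has asymptotic ratio at least $2-2/(m+2)$, even for integer demands and $K=2$.*

*Proof:* For even $n$, let $A$ contain $mn/2$ copies each of $(1,1,0)$ and $(1,0,1)$. Choose a server type and $s\in\{0,\dots,m\}$ uniformly and independently. Use $n$ marked servers of that type, half with load $(m,s,m-s)$ and half with load $(m,m-s,s)$. Thus $\mathrm{OPT}=n$.

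Each key needs at least $4m$ of the chosen type's largest resource. So keys fit only on that type, and only one fits per server.

Consider a server holding $j_1$ and $j_2$ tasks of the two kinds, where $j_1+j_2=\theta m$. It has room for a key only if its type was chosen and one of $s,m-s$ lies in $[j_1,m-j_2]$. This has probability at most
$$\frac12\cdot2\cdot\frac{m(1-\theta)+1}{m+1}\le1-\theta+\frac1{m+1}.$$
Apply Lemma 1 with $n'=n$ and $\delta=1/(m+1)$. □

## 4 Framework of Two-Batch Scheduling

From now on all servers are identical. We pack part of $A$ tightly on *base servers*. The rest goes on *reserve servers*, each holding copies of a single demand vector.

Call the second-batch tasks on a server of the offline schedule its *bundle*. If a reserve server's load is at most the first-batch load of that offline server, it can take the entire bundle. We will match reserve servers to bundles and count those left over.

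A lightly filled reserve server is easy to match but removes few tasks from the base. A *reservation rule* balances these effects by mixing fill levels. The amount reserved from a class of tasks depends on its dual weight in the base packing, which in turn depends on the amounts reserved. A potential function makes the two choices consistent.

## 5 Algorithm Description

Group $A$ into classes $i=1,\dots,K$. Class $i$ has $n_i$ tasks of demand $r_i$. Let $k_i$ be the largest integer with $k_ir_i\le a$.

A *configuration* is a multiset $S$ of classes with load $r(S)=\sum_{i\in S}r_i\le a$. Sums over $S$ count multiplicity, and $S_i$ is the multiplicity of $i$. Write $w(S)=\sum_{i\in S}w_i$ and define the polytope
$$W=\{w\ge0:\ w(S)\le1\text{ for every configuration }S\}\subseteq[0,1]^K.$$

### 5.1 Reservation Rules

A rule specifies numbers $u_{i,m}(t)\ge0$ for $1\le m\le k_i$ and $t\in[0,1]$. When class $i$ has weight $t$, each of its tasks pays for $u_{i,m}(t)$ reserve servers holding $m$ tasks each. The reserved fraction of the class is
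$$\varphi_i(t)=\sum_m m\,u_{i,m}(t).$$
It must be continuous and at most 1. Both rules below meet these requirements, and both are defined to be zero at $t=0$.

**Rule I (launching cost).** Put
$$\lambda=\tfrac12e^{-d},\qquad s_i=\frac1{k_i+1},\qquad L_i(t)=\max\{0,\ d+1-s_i/t\}.$$
Split $L_i(t)$ into parts $\mu_m$ as follows. For $m=k_i,k_i-1,\dots,2$, let $\mu_m$ be the smaller of $1/(m+1)$ and the amount still left. Let $\mu_1$ be the remainder. Set $u_{i,m}(t)=\lambda\mu_m/m$. Then $\varphi_i=\lambda L_i\le\lambda(d+1)<1$.

**Rule II (gain).** Put $u_{i,m}=0$ for $m\ge2$, and
$$u_{i,1}(t)=\varphi_i(t)=\max\Big\{0,\ \frac{3\kappa+4-(\kappa+1)/t}{3\kappa+5}\Big\}.$$

### 5.2 Task Allocation

**Algorithm 1** Two-Batch Scheduling with Reserve Servers

1. Choose $w\in W$ maximizing
$$\Phi(w)=\sum_i n_i\int_0^{w_i}(1-\varphi_i(t))\,dt.$$
From now on, $u_{i,m}$, $\varphi_i$ and $L_i$ denote their values at $w_i$.
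2. Find a basic optimal solution of
$$\min\sum_Sx_S\quad\text{s.t.}\quad\sum_SS_ix_S\ge n_i(1-\varphi_i)\ \ \forall i,\qquad x\ge0.\tag{3}$$
Provide $\lceil x_S\rceil$ base servers with slots for each $S$. For each class $i$, add one base server with $k_i$ slots of that class.
3. Let $Y_{i,m}=n_i\sum_{m'\ge m}u_{i,m'}$. For real $\tau\in(0,Y_{i,1}]$, let $m_i(\tau)=\max\{m:Y_{i,m}\ge\tau\}$. For each integer $\tau$ in this range, launch a reserve server with $m_i(\tau)$ tasks of class $i$.
4. Put the remaining tasks of $A$ in the base slots.
5. When $B$ arrives, allocate it using as few new servers as possible.

## 6 Algorithm Analysis

### 6.1 Competitive Ratio Analysis

#### 6.1.1 Basic idea

We charge the algorithm's servers to those of the offline schedule. For a configuration $S$, define
$$\alpha(S)=\sum_{i\in S}(1-\varphi_i)w_i,\qquad u(S)=\sum_{i\in S}\sum_mu_{i,m},\qquad u^-(S)=\sum_{i\in S}\ \sum_{m:\,mr_i\not\le r(S)}u_{i,m}.$$
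The first two quantities are the shares of base and reserve servers charged to $S$. The third counts the reserve share whose load is not dominated by $r(S)$.

#### 6.1.2 Proof

**Lemma 4.** *Algorithm 1 allocates all of $A$ and uses at most $\sum_in_i(1-\varphi_i)w_i+2K$ base servers.*

*Proof:* The reserve servers of class $i$ hold $\sum_m\lfloor Y_{i,m}\rfloor$ tasks. Since $\sum_mY_{i,m}=n_i\varphi_i$, this number lies between $n_i\varphi_i-k_i$ and $n_i$. The base has at least $n_i(1-\varphi_i)+k_i$ slots of that class, which suffices.

The function $\Phi$ is continuously differentiable and $W$ is convex. So $\nabla\Phi(w)\cdot(w'-w)\le0$ for all $w'\in W$. In other words, $w$ maximizes $\sum_in_i(1-\varphi_i)w'_i$ over $w'\in W$. This problem is the dual of (3), so (3) has value $\sum_in_i(1-\varphi_i)w_i$.

A basic solution has at most $K$ nonzero entries. Rounding up and adding one server per class costs at most $2K$. □

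**Lemma 5.** *Suppose $u(S)\le1$ for every configuration. Let $Q$ be the servers of any feasible schedule, and let $S_q$ be the first-batch configuration on $q\in Q$. Let $Q'\subseteq Q$ contain every server with a nonempty bundle. Then*
$$\mathrm{ALG}\le2K+\sum_{q\in Q'}\big(1+\alpha(S_q)+u^-(S_q)\big)+\sum_{q\in Q\setminus Q'}\big(\alpha(S_q)+u(S_q)\big).\tag{4}$$

*Proof:* Join a reserve server to $q\in Q'$ if its load is at most $r(S_q)$. We construct a fractional matching in this bipartite graph.

The interval $\{\tau:m_i(\tau)=m\}$ has length $n_iu_{i,m}$. Give each task of class $i$ its own piece of length $u_{i,m}$. Suppose that task lies on offline server $q$. *Send* the piece to $q$ if $q\in Q'$ and $mr_i\le r(S_q)$.

Match the $\tau$-th reserve server of class $i$ to $q$ with weight equal to the length of the part of $(\tau-1,\tau]$ sent to $q$. Since $m_i$ is nonincreasing, positive weights occur only on edges. Each reserve server has total weight at most 1. Each $q$ has total weight at most $u(S_q)\le1$.

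The number of reserve servers exceeds the total weight by at most the unsent length, which is
$$\sum_{q\in Q'}u^-(S_q)+\sum_{q\in Q\setminus Q'}u(S_q).$$
By integrality of bipartite matching, some matching leaves at most this many reserve servers unmatched.

Put each matched bundle on its reserve server and each other bundle on a new server. The matched and new servers together number at most $|Q'|$. Adding the unmatched reserve servers and the base servers of Lemma 4 gives (4). Step 5 does at least as well. □

**Theorem 6.** *On identical servers with $d$ resources, Algorithm 1 with Rule I satisfies*
$$\mathrm{ALG}\le\big(2-\tfrac12e^{-d}\big)\mathrm{OPT}+2K.$$
*In particular, $R_d\le2-\frac12e^{-d}$.*

*Proof:* We first check the hypothesis of Lemma 5. Fix a class with $L_i>0$, and let $m_0$ be the least index with $\mu_{m_0}>0$. All parts with a larger index are full.

If $m_0\ge2$, then $L_i\ge\sum_{m=m_0+1}^{k_i}\frac1{m+1}\ge\ln\frac{k_i+2}{m_0+2}$. Therefore
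$$\sum_m\frac{\mu_m}m\le\sum_{m\ge m_0}\frac1{m(m+1)}=\frac1{m_0}\le\frac2{m_0+2}\le2s_ie^{L_i}.$$
If $m_0=1$, then $L_i\ge\mu_1+\ln\frac{k_i+2}3$. Therefore
$$\sum_m\frac{\mu_m}m\le\mu_1+\frac12\le e^{\mu_1-1/2}\le3e^{-1/2}s_ie^{L_i}\le2s_ie^{L_i}.$$
With $v=s_i/w_i$, both cases give
$$\sum_mu_{i,m}\le2\lambda s_ie^{d+1-v}=w_i\,ve^{1-v}\le w_i.$$
A class with $L_i=0$ has no reserve. Hence $u(S)\le w(S)\le1$.

Next fix a configuration $S$. For $i\in S$, let $M_i$ be the largest integer with $M_ir_i\le r(S)$, so that $1\le M_i\le k_i$. Some resource $j$ has $(M_i+1)r_{ij}>r_j(S)$, and hence $1/(M_i+1)<r_{ij}/r_j(S)$. For each resource used by $S$, the shares $r_{ij}/r_j(S)$ sum to 1. It follows that
$$\sum_{i\in S}\frac1{M_i+1}\le d.\tag{5}$$
Consequently,
$$u^-(S)\le\lambda\sum_{i\in S}\sum_{m=M_i+1}^{k_i}\frac1{m(m+1)}\le\lambda d-\lambda\sum_{i\in S}s_i.$$
Also $L_iw_i\ge(d+1)w_i-s_i$, so
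$$\alpha(S)\le\big(1-\lambda(d+1)\big)w(S)+\lambda\sum_{i\in S}s_i.$$
Adding these and using $w(S)\le1$ yields $\alpha(S)+u^-(S)\le1-\lambda$. Apply Lemma 5 to an optimal schedule with $Q'=Q$. □

**Theorem 7.** *On identical servers, under (1), Algorithm 1 with Rule II satisfies*
$$G\ge\frac{2\kappa+5}{3\kappa+5}\,G^*-2Kc.$$

*Proof:* Put $D=3\kappa+5$, $\eta=(\kappa+1)/D$ and $\varepsilon=\kappa/D$. The rule gives $(1-\varphi_i)w_i\le\eta+w_i/D$. Since $1/D=\eta-\varepsilon$,
$$\alpha(S)\le\eta(|S|+1)-\varepsilon.\tag{6}$$

Suppose $j$ tasks of $S$ have $\varphi_i>0$. Their weights sum to at most 1, so their reciprocal weights sum to at least $j^2$. Thus
$$D\,u(S)\le j\big(3\kappa+4-(\kappa+1)j\big).$$
The right side is $0,\ 2\kappa+3,\ 2\kappa+4,\ 3$ for $j=0,1,2,3$, and negative for $j\ge4$. Hence
$$u(S)\le(2\kappa+4)/D=1-\eta.\tag{7}$$
Moreover $u^-(S)=0$, because each reserve server holds one task.

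Apply Lemma 5 to an optimal schedule, with $Q'$ the servers having nonempty bundles. Let $N_q$ be the total number of tasks on $q$. If $q\in Q'$, then $N_q\ge|S_q|+1$, so by (6) its term in (4) is at most $1+\eta N_q-\varepsilon$. If $q\notin Q'$, the same bound follows from (6) and (7). With $N$ tasks in total, (1) now gives
$$G^*-G=c(\mathrm{ALG}-\mathrm{OPT})\le\varepsilon c\big((1+1/\kappa)N-\mathrm{OPT}\big)+2Kc\le\varepsilon G^*+2Kc.\qquad\square$$

#### 6.1.3 Comparison with known bounds

At $\kappa=1$, Theorem 7 gives $7/8$ where [1] gives $1/2$. Our ratio stays above $2/3$ as $\kappa$ grows, while $1/(1+\kappa)$ tends to zero. The statement in [1] is broader, since it covers heterogeneous servers and any number of batches with no additive term.

For one resource, the bound $3/2$ of [4] is better than Theorem 6. For $d\ge3$, Theorem 2 shows that the additive term in Theorem 6 cannot be made sublinear in $K$.

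### 6.2 Time Complexity

Our bounds measure the cost of not knowing the second batch. Algorithm 1 solves its optimization problems exactly, and Step 5 contains offline vector packing. We claim no efficient running time. The lower bounds likewise place no limit on computation.

## 7 Worst-Case Evaluation

We now show that Theorem 6 is tight up to the constant multiplying $e^{-d}$, and that the ratio in Theorem 7 is exact.

### 7.1 Instance Setup

Condition (2) asks us to block servers of every fill level $\theta\ge\delta$. Inequality (5) suggests that each resource can handle one unit of $\ln(1/\theta)$. We achieve this with grids whose side lengths are roughly log-uniform.

Let $d\ge9$, and set
$$g=\Big\lfloor\frac{d-3}2\Big\rfloor,\qquad H=\lfloor e^{2g-4}\rfloor,\qquad\delta=\frac1{H+1}.$$
Then $\delta\le1/8$ and $\delta<e^{8-d}$.

**Side lengths.** For $h=1,\dots,H$, give the length $\ell=h+2$ probability
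$$\frac{h+2}{2g\,h(h+1)}=\frac1{2g}\Big(\frac1h+\frac1{h(h+1)}\Big).$$
These sum to at most $(2+\ln H)/(2g)\le1-1/g$. Add the remaining probability to $\ell=3$. Then
$$g\,\mathbb E[1/\ell]\ge\frac{1-\delta}2+\frac13>\frac34.\tag{8}$$
For $0<\theta\le1/3$, the condition $\ell>1/\theta$ means $h\ge h_0:=\lfloor1/\theta\rfloor-1$. So
$$g\,\mathbb E\Big[\frac2\ell\,\mathbf 1\{\ell>1/\theta\}\Big]\ge\sum_{h=h_0}^H\frac1{h(h+1)}\ge\frac1{h_0}-\delta\ge\frac\theta{1-\theta}-\delta.\tag{9}$$
This also holds when the sum is empty, since then $1/h_0\le\delta$.

**Servers and first batch.** Put
$$T=2g(H+2)/\delta^2,\qquad m=H\,\big((H+2)!\big)^g,\qquad b=m+1.$$
Each task has a *position* $(t_1,\dots,t_g)\in\{1,\dots,T\}^g$ and a *color* $\chi\in\{0,1\}$. We use $2g+3\le d$ resources.

| Resources | Task demand | Capacity of each |
|---|---|---|
| One counting resource | $1$ | $m$ |
| Two color resources | $\chi$ and $1-\chi$ | $3m$ |
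| Two for each axis $j\le g$ | $b^{t_j}$ and $b^{T+1-t_j}$ | $mb^T$ |

The capacities depend only on $d$. A set of these tasks fits on a server exactly when it has at most $m$ members.

For an even integer $\nu$, let $A$ contain $m\nu/2$ tasks of every position and color. Then $|A|=mn$, where $n=\nu T^g$.

**Hidden packing.** Independently for each axis $j$, draw a length $\ell_j$ and then a uniform residue modulo $\ell_j$. Cut the axis between $t$ and $t+1$ whenever $t$ has that residue. The resulting intervals divide the positions into boxes. Independently draw $\sigma$ uniformly from $\{0,1/H,\dots,1\}$.

A box with $V$ positions receives $V\nu$ servers. On half of them, every position of the box contributes $\sigma m/V$ tasks of color 1 and $(1-\sigma)m/V$ tasks of color 0. On the other half the colors are exchanged. These numbers are integers because $HV$ divides $m$. This packs $A$ exactly on $n$ servers, so $\mathrm{OPT}=n$.

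Call an interval on axis $j$ *full* if its length is $\ell_j$. Mark the servers of the boxes whose sides are all full. At most $2(H+2)$ coordinates per axis lie outside full intervals, so there are at least $(1-\delta^2)n$ keys. Each key needs at least $2m$ of both color resources, so no two fit together.

### 7.2 Gap from the Optimum

**Lemma 8.** *A server holding a fixed set $P$ of $\theta m$ tasks of $A$ has room for a key with probability at most $1-\theta+\delta$.*

*Proof:* We may assume $\theta>0$. There is room for the key of a marked server $q$ exactly when the load of $P$ is at most that of $q$.

Let $[x,y]$ be the side of $q$'s box on axis $j$, and write $\ell=\ell_j$. Server $q$ has $m/\ell$ tasks at each coordinate of $[x,y]$. Its load in the first resource of axis $j$ is at most
$$\frac m\ell\,b^y+mb^{y-1}<\Big(\frac m\ell+1\Big)b^y\le b^{y+1}.$$
So $P$ has no task with $t_j>y$, and at most $m/\ell$ tasks with $t_j=y$. The second resource gives the symmetric conditions at $x$.

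Say that $P$ *passes axis $j$* if its $j$-th coordinates lie in one full interval, with at most $m/\ell_j$ tasks at each endpoint. Room for a key requires passing every axis. These events are independent of each other and of $\sigma$.

Let $F_j$ be the probability of failing axis $j$. Conditional on $\ell_j=\ell$, we have two bounds.

- If $P$ has two different $j$-th coordinates, a cut separates them with probability at least $1/\ell$, and then $P$ fails.
- If all tasks of $P$ have the same coordinate $t$ and $\ell>1/\theta$, then $P$ fails whenever the chosen residue is that of $t$ or $t-1$. This has probability $2/\ell$.

*Case 1: $\theta\le1/3$.* Put $\xi=\theta/(1-\theta)\le1/2$. By (8) in the first situation and (9) in the second, $gF_j\ge\max\{0,\xi-\delta\}$ for every $j$. The probability of passing all axes is thus at most
$$e^{-\max\{0,\,\xi-\delta\}}\le e^{-\xi}+\delta\le\frac1{1+\xi}+\delta=1-\theta+\delta.$$

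*Case 2: $\theta>1/3$.* Now $\ell>1/\theta$ always holds, so (8) gives $gF_j>3/4$ in both situations. All axes are passed with probability at most $e^{-3/4}<1/2$.

Let $P$ have $\theta_\chi m$ tasks of color $\chi$. The color resources require $\sigma$ or $1-\sigma$ to lie in $[\theta_1,1-\theta_0]$, an interval of length $1-\theta$. This has probability at most
$$2\cdot\frac{H(1-\theta)+1}{H+1}\le2(1-\theta+\delta).$$
Multiplying the two bounds proves the lemma. □

**Theorem 9.** *For two batches on identical servers in the integer model, and every $d\ge1$,*
$$2-2e^{8-d}\le R_d\le2-\tfrac12e^{-d}.$$

*Proof:* The upper bound is Theorem 6. The lower bound is trivial for $d\le8$. For $d\ge9$, Lemmas 1 and 8 give an input with $\mathrm{OPT}=n$ and
$$\mathbb E\,\mathrm{ALG}\ge\frac{2-\delta^2}{1+\delta}\,n\ge(2-2\delta)n.$$
Letting $\nu\to\infty$ leaves the capacities unchanged, so no additive constant affects the ratio. □

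### 7.3 Two Resources

The simulations in [1] use only CPU and memory. Two resources already suffice to make Theorem 7 exact and to exceed the one-resource bound $3/2$.

**Theorem 10.** *For two batches on identical servers in the integer model, every $d\ge2$ and every $\kappa>0$,*
$$\Gamma_d(\kappa)=\frac{2\kappa+5}{3\kappa+5}\qquad\text{and}\qquad R_d\ge\frac{11}7.$$

*Proof:* Fix $k\in\{2,3\}$ and an integer $T\ge4$. The capacity is $(5kT,7T)$. A task with label $t\in\{0,\dots,T-1\}$ has demand $(4T+t,\,T-t)$. Any $k$ such tasks fit on a server, and no $k+1$ do. Let $A$ contain $kn$ tasks, equally many of each label, where $2T^2$ divides $n$.

In scenario 1 the second batch is empty, and $\mathrm{OPT}_1=n$.

In scenario $j\in\{2,\dots,k\}$, draw a uniform residue $s$ modulo $T$. Pack $A$ into $kn/j$ groups of $j$ tasks, using every ordered $j$-tuple of labels with sum congruent to $s$ equally often. This uses all labels equally. Mark every server and release the keys. Each key needs at least $4T$ of resource 2, so no two fit together and $\mathrm{OPT}_j=kn/j$.

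In scenario $j$, a server with more than $j$ tasks of $A$ has room for no key, because $4(j+1)T>5jT$. A server with exactly $j$ tasks and label sum $\Sigma$ has load $(4jT+\Sigma,\,jT-\Sigma)$. This is dominated by a hidden load only if $\Sigma\equiv s\pmod T$, which has probability $1/T$.

Let $X_j$ be the expected number of servers on which the scheduler puts at least $j$ tasks of $A$. Then $\sum_jX_j=kn$. We have $\mathbb E\,\mathrm{ALG}_1\ge X_1$, and $\mathbb E\,\mathrm{ALG}_j\ge\mathrm{OPT}_j+(1-1/T)X_j$ for $j\ge2$. Summing gives
$$\sum_{j=1}^k\big(\mathbb E\,\mathrm{ALG}_j-\mathrm{OPT}_j\big)\ge(k-1-k/T)\,n.\tag{10}$$

For $k=3$, the three optima sum to $7n/2$. Letting $n\to\infty$ and then $T\to\infty$ in (10) gives $R_d\ge1+4/7$.

For $k=2$, give every task net value $c(1+1/\kappa)$. The two scenarios have $2n$ and $3n$ tasks, so their optimal gains sum to
$$cn\big(5(1+1/\kappa)-2\big)=cn\,\frac{3\kappa+5}\kappa.$$
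By (10), the expected losses sum to at least $(1-2/T)cn$. On some input the scheduler therefore loses at least a fraction $(1-2/T)\,\kappa/(3\kappa+5)$ of the optimal gain. Taking the same limits gives $\Gamma_d(\kappa)\le(2\kappa+5)/(3\kappa+5)$. Theorem 7 gives the reverse inequality. □

## 8 Conclusion

For two batches on identical servers with integer data, the best worst-case asymptotic ratio for launching cost is $2-\Theta(e^{-d})$. The best gain ratio is $(2\kappa+5)/(3\kappa+5)$ once there are two resources. Arbitrary real demands, or a second server type, raise the worst-case cost ratio to 2 with only three resources. These limits apply to every scheduler, including a learned one that knows the input distribution.

The capacities in Section 7.1 are very large, and smaller ones may permit a larger saving. We also leave open the exact value of $R_2$, whether Theorem 2 holds with two resources, and the corresponding bounds for three or more batches.
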